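# Which uncertainty sets make static and adjustable robust optimization equivalent? Exact conditions for three classes of problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Static Robust Optimization (RO) is known to match Adjustable Robust Optimization (ARO) when the uncertainty is constraint-wise and compact, and the problem either has fixed recourse or is convex–concave over compact convex sets. We replace these sufficient conditions on the uncertainty set by necessary and sufficient ones. For three classes of problems with $n$ adjustable variables, we find all compact uncertainty sets for which every problem in the class has equal RO and ARO values. (i) For quasi-convex–quasi-concave problems with compact convex adjustable sets, the parameters of each constraint must range over a convex set, and those of any $n+1$ constraints must range over a Cartesian product. Here the objective counts as a constraint. We also give the exact condition for every prescribed sparsity or sign pattern of the recourse. (ii) If these problems are moreover convex in the adjustable variables and affine in the uncertain parameters, only certain products of low-dimensional faces have to be attained. (iii) For quasi-convex fixed recourse problems in which $p$ adjustable variables are integer, the condition is the product property for any $2^p(n-p+1)$ constraints. For the first class, we also determine which information a decision rule needs, and the exact factor by which a convex uncertainty set must be shrunk for RO to bound ARO from below.

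**Keywords** Robust Optimization, Adjustable Robust Optimization, Constraint-wise Uncertainty, Coupled Uncertainty

**Mathematics Subject Classification** 90C17, 90C47, 49K35, 52A35

## 1 Introduction

The data of an optimization problem are often known only to lie in some uncertainty set. Robust Optimization (RO) fixes all decisions in advance and requires them to be feasible throughout this set. In Adjustable Robust Optimization (ARO), due to Ben-Tal et al. [3], some decisions may wait until the data are observed. Waiting can lower the worst-case cost, but it makes the problem much harder. It is therefore useful to know when nothing is gained by waiting.

Ben-Tal et al. [3] prove that nothing is gained in linear problems, under convexity and compactness assumptions, if the uncertainty is *constraint-wise*. This means that the uncertainty set is a Cartesian product with one factor for the objective and one for each constraint. Marandi and den Hertog [17] extend this to two nonlinear classes. Their Theorem 1 treats fixed recourse problems. Their Theorem 2 treats problems that are convex in the adjustable variables and concave in the uncertain parameters, both of which range over compact convex sets. Related duality results for constraint-wise uncertainty are given by Beck and Ben-Tal [2] and by Jeyakumar and Li [12].

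For coupled uncertainty, the exact results we know of concern linear problems. Bertsimas et al. [4] give a tight characterization of the performance of static solutions in packing problems with uncertain coefficients. Wei and Zhang [22] give a necessary and sufficient condition for a given linear problem with fixed recourse and polyhedral uncertainty to have no gap. Bertsimas et al. [5] bound the gap, also for nonlinear problems, by comparing the uncertainty set with the product of all its projections. Leclère [14] characterizes when affine decision rules are exact for all right-hand sides of a linear fixed recourse problem.

This leaves open which uncertainty sets actually yield the conclusions of [17]. We make three contributions:

1. We determine these sets for non-fixed recourse problems with compact convex adjustable sets, and weaken convexity and concavity to quasi-convexity and quasi-concavity (Theorem 2 and Corollary 1). The product structure is needed precisely on certain groups of constraints, which we call *conflicts*. They are determined by the structure of the recourse, and each has at most $n+1$ members, where $n$ is the number of adjustable variables. This is our main result, and it contains [17, Theorem 2]. It also gives an exact version of the result in [17] on hybrid uncertainty for this class (Corollary 2).
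2. We determine these sets for the subclass of problems that are convex in the adjustable variables and affine in the uncertain parameters (Theorem 3). Here neither convexity of the uncertainty set nor the product structure on conflicts is needed in general. The condition involves only products of faces whose dimensions are limited jointly by the conflicts.
3. We determine these sets for mixed-integer quasi-convex problems with fixed recourse (Theorem 1). We also show that, without any convexity, the full product assumption of [17, Theorem 1] is necessary.

These results enlarge the range of problems for which solving the RO problem is enough. For example, in the first class a budget that lets $n+1$ constraints take their worst values simultaneously makes adjustability worthless, however many constraints there are. The results also show that no weaker assumption on a compact uncertainty set can work for these classes.

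We stress that necessity refers to a class of problems. When our condition fails, some problem in the class has a gap, but a particular problem may have none. Our results therefore do not replace instance-wise tests such as that of [22].

Several of our tools are classical. Helly-type reductions to few constraints are used in scenario optimization by Calafiore and Campi [7] and Schildbach et al. [19], and in $K$-adaptability by Kurtz [13]. We also use the structure of minimal infeasible systems [10], Sion's minimax theorem [21], and an extreme point argument in the tradition of Dubins [8] and Pataki [18]. To our knowledge, the characterizations and the construction that proves their necessity (Lemma 2) are new.

Section 2 states and proves the characterizations. Section 3 applies them to sparse problems, budget and ellipsoidal uncertainty sets, factor models, and non-concave constraints. The appendix contains examples.

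## 2 Main results

Section 2.1 introduces the notation and the assumptions. Section 2.2 compares the static and the adjustable problem. Section 2.3 considers decision rules that observe only part of the uncertainty.

### 2.1 Preliminaries

We study the uncertain problem

$$
\inf_{x\in\mathcal X}\ \inf_{y\in\mathcal Y(x)}\ g_0(\zeta_0,x,y)\quad\text{s.t.}\quad g_i(\zeta_i,x,y)\le 0,\quad i=1,\dots,m. \tag{1}
$$

The functions are real-valued, $x$ is non-adjustable, and $y\in\mathbb R^n$, $n\ge1$, is adjustable. The scenario $\zeta=(\zeta_0,\dots,\zeta_m)$ lies in a set $\mathcal Z\subseteq\mathbb R^{l_0}\times\dots\times\mathbb R^{l_m}$, which need not be a product. This form is no restriction, since a parameter shared by several functions can be copied into each of their blocks.

For a set $\mathcal W$ of scenarios, $\mathcal W_I$ is its projection onto the blocks in $I$, and $\mathcal W_i=\mathcal W_{\{i\}}$. The uncertainty is constraint-wise if $\mathcal Z=\prod_i\mathcal Z_i$. We write $\operatorname{conv}_k A$ for the set of convex combinations of at most $k$ points of $A$.

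**Definition 1 (Static and Adjustable Counterparts)** For $t\in\mathbb R$, put $t_0=t$ and $t_i=0$ for $i\ge1$. For nonempty $\mathcal W\subseteq\mathcal Z$, let $S(\mathcal W,x,t)$ be the following system in $y$:

$$
y\in\mathcal Y(x),\qquad g_i(w,x,y)\le t_i\quad\forall w\in\mathcal W_i,\ i=0,\dots,m.
$$

We define

$$
\begin{aligned}
Opt(RC_{\mathcal W})&=\inf\{t:\ \exists x\in\mathcal X\ \text{such that } S(\mathcal W,x,t)\text{ is solvable}\},\\
Opt(ARC)&=\inf\{t:\ \exists x\in\mathcal X\ \text{such that } S(\{\zeta\},x,t)\text{ is solvable for all }\zeta\in\mathcal Z\},
\end{aligned}
$$

and $Opt(RC)=Opt(RC_{\mathcal Z})$. □

Clearly $Opt(ARC)\le Opt(RC)$. To prove $Opt(RC_{\mathcal W})\le Opt(ARC)$, it suffices to show for all $x$ and $t$ that

$$
S(\mathcal W,x,t)\text{ is unsolvable}\ \Longrightarrow\ S(\{\zeta\},x,t)\text{ is unsolvable for some }\zeta\in\mathcal Z. \tag{2}
$$

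Our counterexamples have continuous functions, a compact set $\mathcal Y$, and no variable $x$. For such problems, compactness gives

$$
S(\mathcal W,0)\text{ is unsolvable}\ \Longrightarrow\ Opt(RC_{\mathcal W})>0. \tag{3}
$$

The next definition records what is known about how $y$ enters the problem.

**Definition 2 (Recourse Pattern)** A recourse pattern is a list $N_0,\dots,N_M$, $M>m$, of convex cones in $\mathbb R^n$ containing $0$, such that $N_{m+1}+\dots+N_M=\mathbb R^n$. The *free pattern* has $M=m+1$ and all $N_i=\mathbb R^n$. □

For $i\le m$, the cone $N_i$ will contain the gradients of $g_i$ with respect to $y$. A coordinate subspace expresses sparsity, an orthant expresses monotonicity, and a ray expresses a known row of a recourse matrix. The remaining cones play the same role for the constraints defining $\mathcal Y(x)$. These constraints are certain, so for $i>m$ we use the dummy block $\zeta_i=0\in\mathbb R^0$.

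**Definition 3 (Conflict)** A nonzero vector $k=(k_0,\dots,k_M)$ of nonnegative integers is a conflict if there are vectors $a_{ij}\in N_i$, $1\le j\le k_i$, such that for real numbers $\nu_{ij}$,

$$
\sum_{i,j}\nu_{ij}a_{ij}=0\iff\text{all }\nu_{ij}\text{ are equal}. \tag{4}
$$

Its *support* is $\{i:k_i>0\}$, and its size is $|k|=\sum_ik_i$. □

Every proper subfamily of the vectors in (4) is linearly independent, so $|k|\le n+1$. For the free pattern, every $k$ with $1\le|k|\le n+1$ is a conflict: take $|k|-1$ distinct coordinate vectors and the negative of their sum.

Sign information on the uncertain parameters is recorded by convex cones $P_i\subseteq\mathbb R^{l_i}$ that contain $0$ and have nonempty interior. The choice $P_i=\mathbb R^{l_i}$ imposes no restriction.

**Definition 4 (Critical Face)** A nonempty face of $\operatorname{conv}\mathcal Z_i$ is critical if, for some $c\in\operatorname{int}P_i$, all its points maximize $c^Tw$ over $w\in\operatorname{conv}\mathcal Z_i$. □

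A convex set counts as a face of itself. If $P_i=\mathbb R^{l_i}$, then $c=0$ shows that every nonempty face is critical. This includes the dummy blocks.

**Assumptions.** The set $\mathcal Z$ is always nonempty and compact. Each result uses some of the following assumptions, which are required for all $x\in\mathcal X$ and $i=0,\dots,m$. Unless a set $\mathcal W$ is specified, $\mathcal W=\mathcal Z$.

(i) **Compact convex adjustable set**: $\mathcal Y(x)$ is compact and is defined by a possibly infinite system of inequalities $a^Ty\le b$ with $a\in N_{m+1}\cup\dots\cup N_M$.

(ii) **Quasi-convexity in $y$**: For $w\in\operatorname{conv}\mathcal W_i$ and $\tau\in\mathbb R$, the set $\{y\in\mathcal Y(x):g_i(w,x,y)\le\tau\}$ is cut out of $\mathcal Y(x)$ by a possibly infinite system of inequalities $a^Ty\le b$ with $a\in N_i$.

(iii) **Quasi-concavity in $\zeta$**: For $y\in\mathcal Y(x)$, the function $g_i(\cdot,x,y)$ is quasi-concave and upper semicontinuous on $\operatorname{conv}\mathcal W_i$.

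(iv) **Convexity in $y$**: For $w\in\operatorname{conv}\mathcal Z_i$, the function $g_i(w,x,\cdot)$ is convex on $\mathbb R^n$, and all its subgradients lie in $N_i$.

(v) **Affine uncertainty**: $g_i(\zeta_i,x,y)=u_i(x,y)^T\zeta_i+v_i(x,y)$, where $u_i$ and $v_i$ are continuous in $y\in\mathbb R^n$, and $u_i(x,y)\in P_i$ for $y\in\mathcal Y(x)$.

(vi) **Fixed recourse**: $g_i(\zeta_i,x,y)=\tilde g_i(x,y)+\bar g_i(\zeta_i,x)$, where $\bar g_i$ is continuous in $\zeta_i$.

(vii) **Mixed-integer convexity**: $\mathcal Y(x)$ is the intersection of a convex set with $\mathbb M=\mathbb Z^p\times\mathbb R^{n-p}$, and the function $\tilde g_i(x,\cdot)$ in (vi) is quasi-convex on $\mathbb R^n$.

For the free pattern, (i) says just that $\mathcal Y(x)$ is compact and convex, and (ii) says just that $g_i(w,x,\cdot)$ is quasi-convex and lower semicontinuous on $\mathcal Y(x)$. For every pattern, (iv) implies (ii) by the subgradient inequality.

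### 2.2 Equivalence of the static and adjustable problems

#### 2.2.1 Fixed recourse problems

We begin with the simplest case. It rests on the mixed-integer Helly theorem [1]: if finitely many convex sets have no common point in $\mathbb M$, then at most $h=2^p(n-p+1)$ of them already have none, and $h$ is the smallest number with this property.

**Theorem 1** *The equality $Opt(RC)=Opt(ARC)$ holds for every problem satisfying Assumptions (vi) "Fixed recourse" and (vii) "Mixed-integer convexity" if and only if $\mathcal Z_I=\prod_{i\in I}\mathcal Z_i$ for all $I\subseteq\{0,\dots,m\}$ with $|I|\le 2^p(n-p+1)$. It holds for every problem satisfying (vi) alone if and only if the uncertainty is constraint-wise.*

*Proof* *Sufficiency.* Fix $x$ and $t$, and let $z_i$ maximize $\bar g_i(\cdot,x)$ over $\mathcal Z_i$. If $S(\mathcal Z,x,t)$ is unsolvable, then the sets $\{y:g_i(z_i,x,y)\le t_i\}$ have no common point in $\mathcal Y(x)$. Under (vii), this already holds for a subfamily indexed by a set $I$ with $|I|\le h$. Without (vii), take $I=\{0,\dots,m\}$, as in [17]. In both cases some $\zeta\in\mathcal Z$ has $\zeta_i=z_i$ for all $i\in I$. This proves (2).

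*Necessity.* Let $z\in\prod_{i\in I}\mathcal Z_i$ with $z\notin\mathcal Z_I$ and $|I|\le h$. Then $|I|\ge2$. By minimality of $h$, there are $h$ convex sets with no common point in $\mathbb M$, any $h-1$ of which have one. Intersecting some of them gives convex sets $D_i$, $i\in I$, with no common point in $\mathbb M$, and points $y^i\in\mathbb M\cap\bigcap_{j\ne i}D_j$.

Put $C_i=\operatorname{conv}\{y^j:j\ne i\}\subseteq D_i$ and $\mathcal Y=\mathbb M\cap\operatorname{conv}\{y^j:j\in I\}$. Define

$$
g_i(\zeta_i,y)=\operatorname{dist}(y,C_i)-R\|\zeta_i-z_i\|\quad(i\in I),\qquad g_i=0\quad(i\notin I).
$$

A solution of $S(\mathcal Z,0)$ would lie in $\mathbb M$ and in every $C_i$. So $Opt(RC)>0$ by (3).

By compactness, there is $\eta>0$ such that each $\zeta\in\mathcal Z$ has $\|\zeta_i-z_i\|\ge\eta$ for some $i\in I$. If $R\eta\ge\max_j\operatorname{dist}(y^j,C_j)$, the corresponding point $y^i$ solves $S(\{\zeta\},0)$. Hence $Opt(ARC)\le0$.

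Without (vii), the same argument works for any $I$. Take distinct points $y^i$, and put $C_i=\{y^j:j\ne i\}$ and $\mathcal Y=\{y^j:j\in I\}$. □

#### 2.2.2 Non-fixed recourse problems

From now on a recourse pattern is fixed. We need two lemmas. The first collects standard facts; for part (b), compare [10].

**Lemma 1** *(a) If Assumption (i) holds and $\mathcal Y(x)\neq\emptyset$, then finitely many of the inequalities defining $\mathcal Y(x)$ define a bounded set.*

*(b) Consider a finite unsolvable system of inequalities $a^Ty\le b$, each assigned to an index $i$ with $a\in N_i$. Then there are a conflict $k$ and an unsolvable subsystem with exactly $k_i$ inequalities assigned to each $i$.*

*Proof* (a) Take a ball with $\mathcal Y(x)$ in its interior. By compactness, finitely many of the inequalities exclude its boundary. Their solution set is convex and contains $\mathcal Y(x)$, so it lies in the ball.

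(b) Take a minimal unsolvable subsystem $a_r^Ty\le b_r$. By Farkas' lemma, there is $\lambda\ge0$ with $\sum\lambda_ra_r=0$ and $\lambda^Tb<0$. Minimality gives $\lambda>0$.

Suppose that $\sum\nu_ra_r=0$ and that $\nu$ is not a multiple of $\lambda$. After subtracting a multiple of $\lambda$ and possibly changing sign, $\nu^Tb=0$ and $\nu$ has a negative entry. For a suitable $\tau>0$, the vector $\lambda+\tau\nu$ is then a Farkas certificate with a zero entry, contrary to minimality. Hence the vectors $\lambda_ra_r$ satisfy (4). □

The second lemma turns one missing combination of parameters into a counterexample with the prescribed pattern. The idea is to let the parameters perturb the weights in (4), so that the constraint normals become independent except on a small slice of the parameter space.

**Lemma 2** *Let $k$ be a conflict with support $I$. For $i\in I$, let $K_i\subseteq\operatorname{conv}\mathcal Z_i$ be compact and convex, and let $F_i$ be a face of $K_i$ with $\dim F_i<k_i$. Suppose that $z\in\prod_{i\in I}F_i$ and $z\notin\mathcal Z_I$. Then there are a polytope $\mathcal Y$ satisfying Assumption (i), a number $R\ge0$, and functions*

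$$
H_i(\zeta_i,y)=a_i(\zeta_i)^Ty+b_i(\zeta_i),\qquad i\in I,
$$

*with $a_i,b_i$ affine and $a_i(\operatorname{conv}\mathcal Z_i)\subseteq N_i$, such that:*

*(a) no $y\in\mathcal Y$ satisfies $H_i(z_i,y)\le0$ for all $i\in I$ with $i\le m$;*

*(b) for each $\zeta\in\mathcal Z$, some $y\in\mathcal Y$ satisfies $H_i(\zeta_i,y)\le R\operatorname{dist}(\zeta_i,K_i)$ for all $i\in I$.*

*Proof* *Step 1: the coefficients.* Let the vectors $a_{ij}$ satisfy (4). Choose a linear map $L_i:\mathbb R^{l_i}\to\mathbb R^{k_i-1}$ that is injective on the affine hull of $F_i$. Scale it so that $\|L_i(\zeta_i-z_i)\|_\infty<1$ on $\operatorname{conv}\mathcal Z_i$. Put

$$
a_i(\zeta_i)=a_{ik_i}+\sum_{j<k_i}\bigl(1+[L_i(\zeta_i-z_i)]_j\bigr)a_{ij}.
$$

On $\operatorname{conv}\mathcal Z_i$ all weights are positive, so $a_i(\zeta_i)\in N_i$. By (4), for $\lambda\ne0$,

$$
\sum_{i\in I}\lambda_ia_i(\zeta_i)=0\iff\text{all }\lambda_i\text{ are equal and }L_i(\zeta_i-z_i)=0\text{ for all }i\in I. \tag{5}
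$$

*Step 2: the constant terms.* Let

$$
Q=\prod_{i\in I}\{w\in K_i:L_i(w-z_i)=0\}.
$$

Suppose that $z$ is the midpoint of two points of $Q$. Their $i$-th blocks lie in the face $F_i$, and so equal $z_i$ by the choice of $L_i$. Thus $z$ is an extreme point of $Q$.

Since $z\notin\mathcal Z_I$, it follows that $z$ lies outside the compact set $\operatorname{conv}(Q\cap\mathcal Z_I)$. Hence there is an affine function $b(\zeta)=\sum_{i\in I}b_i(\zeta_i)$ with $b(z)=1$ and $b<0$ on $Q\cap\mathcal Z_I$. If this last set is empty, take $b\equiv1$. This defines the functions $H_i$, and

$$
\sum_{i\in I}H_i(z_i,y)=1\qquad\forall y\in\mathbb R^n. \tag{6}
$$

*Step 3: solvability in each scenario.* We claim that every $\zeta\in\mathcal Z_I$ admits $y\in\mathbb R^n$ and $R\ge0$ with

$$
H_i(\zeta_i,y)<R\operatorname{dist}(\zeta_i,K_i)\qquad\forall i\in I. \tag{7}
$$

We use Carver's theorem [20, Section 7.8]: a finite system $\alpha_i^Ty+\beta_i<0$ is unsolvable if and only if some nonzero $\lambda\ge0$ has $\sum\lambda_i\alpha_i=0$ and $\sum\lambda_i\beta_i\ge0$.

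First let $\zeta\in\prod_{i\in I}K_i$. If the system $H_i(\zeta_i,y)<0$, $i\in I$, were unsolvable, then (5) would give $\zeta\in Q$ and $b(\zeta)\ge0$. This contradicts Step 2.

Now let $\zeta_r\notin K_r$ for some $r\in I$. By (5), the vectors $a_i(\zeta_i)$, $i\ne r$, are linearly independent. So some $y$ has $H_i(\zeta_i,y)<0$ for all $i\ne r$, and a large $R$ gives the remaining inequality.

*Step 4: the adjustable set.* Condition (7) is open in $\zeta$ and is preserved when $R$ increases. Since $\mathcal Z_I$ is compact, one number $R$ and a finite set $V$ of the points found in Step 3 serve all $\zeta\in\mathcal Z_I$.

For $i\in I$ with $i>m$, every point of $V$ satisfies $H_i(0,y)\le0$. Include these inequalities in the definition of $\mathcal Y$. Next, write each of $\pm e_1,\dots,\pm e_n$ as a sum of vectors from $N_{m+1},\dots,N_M$. For every vector $a$ used, include $a^Ty\le\max_{v\in V}a^Tv$.

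The resulting set $\mathcal Y$ is a polytope that satisfies (i) and contains $V$. Now (a) follows from (6), and (b) follows from (7). □

We state the main theorem for a general set $\mathcal W$, because this is needed in Sections 2.3 and 3.2.

**Theorem 2** *Let $\emptyset\neq\mathcal W\subseteq\mathcal Z$. The inequality $Opt(RC_{\mathcal W})\le Opt(ARC)$ holds for every problem satisfying Assumptions (i) "Compact convex adjustable set", (ii) "Quasi-convexity in $y$" and (iii) "Quasi-concavity in $\zeta$" if and only if*

$$
\prod_{i\in I}\operatorname{conv}_{k_i}\mathcal W_i\subseteq\mathcal Z_I\qquad\text{for every conflict }k\text{ with support }I. \tag{8}
$$

*If (8) holds, then (2) holds for all $x$ and $t$. If (8) fails, there is a counterexample in which $\mathcal Y$ is a polytope and the functions are continuous, affine in $y$, and concave in $\zeta$.*

*Proof* *Sufficiency.* Fix $x$ and $t$, suppress $x$, and suppose that $S(\mathcal W,t)$ is unsolvable. We may assume $\mathcal Y\ne\emptyset$.

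By (i) and (ii), $S(\mathcal W,t)$ is equivalent to a system of linear inequalities. Each of them either comes from $\mathcal Y$ and is assigned to an index $i>m$, or comes from an index $i\le m$ and a point of $\mathcal W_i$. By Lemma 1(a) and compactness, a finite subsystem is unsolvable. Lemma 1(b) gives a conflict $k$, with support $I$, and a corresponding unsolvable subsystem.

Put $J=I\cap\{0,\dots,m\}$. For $i\in J$, the $k_i$ selected inequalities come from at most $k_i$ points of $\mathcal W_i$. Let $\Delta_i$ be the convex hull of these points. Then

$$
\text{no }y\in\mathcal Y\text{ satisfies }g_i(w,y)\le t_i\text{ for all }i\in J\text{ and }w\in\Delta_i. \tag{9}
$$

We shrink the sets $\Delta_i$ to points, one at a time, while preserving (9). To treat $r\in J$, let

$$
K=\{y\in\mathcal Y:\ g_i(w,y)\le t_i\ \ \forall i\in J\setminus\{r\},\ w\in\Delta_i\}.
$$

This set is compact and convex. If it is empty, choose any $z_r\in\Delta_r$.

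Otherwise we use Sion's theorem [21]. It allows minimum and supremum over compact convex sets to be exchanged if the function is lower semicontinuous and quasi-convex in the minimized variable, and upper semicontinuous and quasi-concave in the other. With (9), it gives

$$
\sup_{w\in\Delta_r}\min_{y\in K}g_r(w,y)=\min_{y\in K}\sup_{w\in\Delta_r}g_r(w,y)>t_r .
$$

The inequality is strict because the minimum is attained, by lower semicontinuity. So some $z_r\in\Delta_r$ has $g_r(z_r,y)>t_r$ for all $y\in K$. In either case, (9) remains true when $\Delta_r$ is replaced by $\{z_r\}$.

At the end we have points $z_i\in\operatorname{conv}_{k_i}\mathcal W_i$, $i\in J$. By (8), some $\zeta\in\mathcal Z$ has $\zeta_i=z_i$ for all $i\in J$. By (9), the system $S(\{\zeta\},t)$ is unsolvable. This proves (2).

*Necessity.* Suppose that $z$ lies in the left-hand side of (8) but not in $\mathcal Z_I$. For $i\in I$, let $K_i=F_i$ be a convex hull of at most $k_i$ points of $\mathcal W_i$ that contains $z_i$. Apply Lemma 2, and for $i\le m$ put

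$$
g_i(\zeta_i,y)=H_i(\zeta_i,y)-R\operatorname{dist}(\zeta_i,K_i)\quad(i\in I),\qquad g_i=0\quad(i\notin I).
$$

These functions have the stated form. Assumptions (i)–(iii) hold, even with $\mathcal Z$ in place of $\mathcal W$. Lemma 2(b) gives $Opt(ARC)\le0$.

A solution $y$ of $S(\mathcal W,0)$ would satisfy $H_i(w,y)\le0$ at the points $w$ generating $K_i$, for each $i\in I$ with $i\le m$. Since $H_i$ is affine in $w$, it would satisfy $H_i(z_i,y)\le0$, contrary to Lemma 2(a). Hence $Opt(RC_{\mathcal W})>0$ by (3). □

**Corollary 1** *The equality $Opt(RC)=Opt(ARC)$ holds for every problem satisfying Assumptions (i)–(iii) if and only if*

*(a) $\mathcal Z_I=\prod_{i\in I}\mathcal Z_i$ whenever $I$ is the support of a conflict, and*

*(b) $\mathcal Z_i$ is convex whenever some conflict has $k_i\ge2$.*

*For the free pattern, this means that every $\mathcal Z_i$ is convex and that $\mathcal Z_I=\prod_{i\in I}\mathcal Z_i$ whenever $|I|\le n+1$.*

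*Proof* Take $\mathcal W=\mathcal Z$. Conditions (a) and (b) imply (8), and (8) implies (a). If $k_i\ge2$, projecting (8) onto block $i$ gives $\operatorname{conv}_2\mathcal Z_i\subseteq\mathcal Z_i$, which is (b). □

*Remark 1* Corollary 1 with the free pattern contains [17, Theorem 2]. If $n\ge m$, it shows that the assumptions made there on $\mathcal Z$ are necessary. If $n<m$, it shows exactly how far they can be weakened. The sufficiency proof does not use compactness of $\mathcal Z$.

#### 2.2.3 Non-fixed recourse problems with affine uncertainty

The counterexample in Theorem 2 uses a distance function, which is not affine in $\zeta$. For affine uncertainty, the simplices in (8) can be replaced by faces. Polynomial dependence on the uncertain parameters also fits this form, by taking the monomials as the new parameters.

**Theorem 3** *The equality $Opt(RC)=Opt(ARC)$ holds for every problem satisfying Assumptions (i) "Compact convex adjustable set", (iv) "Convexity in $y$" and (v) "Affine uncertainty" if and only if, for every conflict $k$ with support $I$,*

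$$
\prod_{i\in I}F_i\subseteq\mathcal Z_I\quad\text{for all critical faces }F_i\text{ of }\operatorname{conv}\mathcal Z_i\text{ with }\dim F_i<k_i. \tag{10}
$$

*If this condition fails, there is a counterexample that is an uncertain linear program.*

*Proof* *Sufficiency.* Fix $x$ and $t$, suppress $x$, and subtract $t$ from $g_0$. Suppose that $S(\mathcal Z,0)$ is unsolvable. We may assume $\mathcal Y\ne\emptyset$. Write $C_i=\operatorname{conv}\mathcal Z_i$.

*Step 1: a perturbation.* For $i\le m$, choose $c_i\in\operatorname{int}P_i$ and define

$$
G_i(w,y)=g_i(w,y)+\varepsilon\Bigl(c_i^Tw-\max_{w'\in C_i}c_i^Tw'\Bigr),\qquad\Phi(y)=\max_{i\le m}\max_{w\in C_i}G_i(w,y).
$$

Then $G_i\le g_i$ for $w\in C_i$, and both functions have the same subgradients in $y$. By continuity and compactness, we can fix $\varepsilon>0$ so small that $\Phi>0$ on $\mathcal Y$. The open set

$$
O=\{y:\ \Phi(y)>0,\ \ u_i(y)+\varepsilon c_i\in\operatorname{int}P_i\ \ \forall i\le m\}
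$$

then contains $\mathcal Y$. By Lemma 1(a) and compactness, finitely many of the inequalities defining $\mathcal Y$ define a polytope $\mathcal Y'$ with $\mathcal Y\subseteq\mathcal Y'\subseteq O$. Let $y^*$ minimize $\Phi$ over $\mathcal Y'$, and put $\delta=\Phi(y^*)>0$.

*Step 2: the set of certificates.* For $i\le m$, let

$$
E_i=\{(w,a):\ w\in C_i,\ \ G_i(w,y^*)=\delta,\ \ G_i(w,y)\ge\delta+a^T(y-y^*)\ \ \forall y\in\mathbb R^n\}.
$$

This set is closed and convex, because $G_i$ is affine in $w$. It is bounded, because $G_i$ is bounded on the product of $C_i$ and a ball around $y^*$.

For $i>m$, let $E_i$ be the convex hull of the pairs $(0,a)$ such that $a\in N_i$ is the normal of one of the chosen inequalities that is tight at $y^*$. Some of the sets $E_i$ may be empty.

Let $T$ consist of all vectors $\bigl(\lambda_i(1,z_i,a_i)\bigr)_{i=0}^M$ such that

$$
\lambda\ge0,\qquad\sum_i\lambda_i=1,\qquad(z_i,a_i)\in E_i\ \text{ if }\lambda_i>0,\qquad\sum_i\lambda_ia_i=0,
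$$

where block $i$ is zero if $\lambda_i=0$. This set is the intersection of a subspace with the convex hull of finitely many compact convex sets. So $T$ is compact and convex.

The subdifferential of a maximum of jointly continuous convex functions over a compact index set is the convex hull of the active subdifferentials [11, Section D.4.4]. Hence $\partial\Phi(y^*)$ is the convex hull of the vectors $a$ occurring in $E_0,\dots,E_m$. By optimality of $y^*$, some element of $\partial\Phi(y^*)$ and some nonnegative combination of tight normals add up to zero. After normalization, this gives a point of $T$ with $\sum_{i\le m}\lambda_i>0$.

Therefore some extreme point of $T$ has $\sum_{i\le m}\lambda_i>0$. Fix such a point, and let $I=\{i:\lambda_i>0\}$.

*Step 3: an extreme certificate gives a conflict.* For $i\in I$, let $F_i$ be the smallest face of $C_i$ containing $z_i$, and put $k_i=1+\dim F_i$. Put $k_i=0$ for $i\notin I$.

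Let $i\in I$ with $i\le m$. The set $\{w\in C_i:G_i(w,y^*)=\delta\}$ is the face of $C_i$ on which $(u_i(y^*)+\varepsilon c_i)^Tw$ is maximal. It contains $z_i$, and hence $F_i$. Since $y^*\in O$, the face $F_i$ is critical.

As $z_i$ lies in the relative interior of $F_i$, we can write $z_i=\sum_{j=1}^{k_i}\mu_{ij}w_{ij}$ with affinely independent $w_{ij}\in F_i$ and positive weights adding up to one. Then $G_i(z_i,\cdot)=\sum_j\mu_{ij}G_i(w_{ij},\cdot)$. The sum rule for subdifferentials of finite convex functions gives

$$
a_i=\sum_j\mu_{ij}a_{ij},\qquad(w_{ij},a_{ij})\in E_i,\qquad a_{ij}\in N_i.
$$

For $i\in I$ with $i>m$, the same relations hold with $k_i=1$, $\mu_{i1}=1$, $w_{i1}=0$ and $a_{i1}=a_i$.

The weights $\theta_{ij}=\lambda_i\mu_{ij}$ are positive, add up to one, and satisfy $\sum\theta_{ij}a_{ij}=0$. We claim that every $\nu$ with $\sum\nu_{ij}a_{ij}=0$ is a multiple of $\theta$. After subtracting a multiple of $\theta$, we may assume $\sum\nu_{ij}=0$. For small $\eta>0$, the blocks

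$$
\sum_j(\theta_{ij}\pm\eta\nu_{ij})(1,w_{ij},a_{ij}),\qquad i\in I,
$$

define two points of $T$ whose midpoint is our extreme point. They must coincide, so $\sum_j\nu_{ij}(1,w_{ij})=0$ for every $i\in I$. Affine independence gives $\nu=0$, which proves the claim. Thus the vectors $\theta_{ij}a_{ij}$ satisfy (4), and $k$ is a conflict.

*Step 4: the scenario.* By (10), some $\zeta\in\mathcal Z$ has $\zeta_i=z_i$ for all $i\in I$. With all sums restricted to $I$, every $y\in\mathcal Y$ satisfies

$$
\sum_{i\le m}\lambda_ig_i(\zeta_i,y)\ \ge\ \sum_{i\le m}\lambda_i\bigl(\delta+a_i^T(y-y^*)\bigr)\ =\ \delta\sum_{i\le m}\lambda_i-\sum_{i>m}\lambda_ia_i^T(y-y^*)\ >\ 0,
$$

because $a_i^T(y-y^*)\le0$ for $i>m$. So $S(\{\zeta\},0)$ is unsolvable, which proves (2).

*Necessity.* Suppose that $z\in\prod_{i\in I}F_i$ violates (10). Let $c_i\in\operatorname{int}P_i$ be a vector showing that $F_i$ is critical. Apply Lemma 2 with $K_i=\operatorname{conv}\mathcal Z_i$, and for $i\le m$ put

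$$
g_i(\zeta_i,y)=H_i(\zeta_i,y)+R'c_i^T(\zeta_i-z_i)\quad(i\in I),\qquad g_i=0\quad(i\notin I).
$$

This is an uncertain linear program satisfying (i) and (iv). The gradient of $H_i$ in $\zeta_i$ is bounded on $\mathcal Y$, so (v) holds for large $R'$.

The added term is nonpositive on $\mathcal Z_i$, and the distances in Lemma 2(b) vanish. Hence $Opt(ARC)\le0$. Since $g_i$ is affine in $\zeta_i$, a solution of $S(\mathcal Z,0)$ would satisfy $H_i(z_i,y)=g_i(z_i,y)\le0$ for all $i\in I$ with $i\le m$. This contradicts Lemma 2(a), so $Opt(RC)>0$ by (3). □

For the free pattern and $P_i=\mathbb R^{l_i}$, the condition of Theorem 3 reads

$$
\prod_{i\in I}F_i\subseteq\mathcal Z_I\quad\text{for all }I\text{ and all nonempty faces }F_i\text{ with }\sum_{i\in I}(1+\dim F_i)\le n+1. \tag{11}
$$

So one bound, $n+1$, limits both how much independence and how much convexity are needed. Example 2 in the appendix illustrates this.

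### 2.3 Hybrid uncertainty

Suppose that a decision rule may depend only on $\varphi(\zeta)$, where $\varphi$ is an arbitrary map on $\mathcal Z$. The best value attainable with such rules is

$$
Opt(ARC_\varphi)=\inf\{t:\ \exists x\in\mathcal X\text{ such that }S(\varphi^{-1}(\alpha),x,t)\text{ is solvable for all }\alpha\in\varphi(\mathcal Z)\}.
$$

**Corollary 2** *Consider the problems that satisfy Assumption (i), and that satisfy (ii) and (iii) for each fiber $\mathcal W=\varphi^{-1}(\alpha)$. The equality $Opt(ARC_\varphi)=Opt(ARC)$ holds for all these problems if and only if every fiber satisfies (8).*

*Proof* We always have $Opt(ARC)\le Opt(ARC_\varphi)$. If all fibers satisfy (8), then (2) holds for each fiber and all $x$ and $t$. This gives the reverse inequality. If a fiber $\mathcal W$ violates (8), the counterexample in Theorem 2 belongs to the class and has $Opt(ARC_\varphi)\ge Opt(RC_{\mathcal W})>Opt(ARC)$. □

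The convex–concave case of [17, Corollary 1] is obtained with $\zeta_i=(\xi_i,\alpha)$ and $\varphi(\zeta)=\alpha$, where $\xi$ is constraint-wise. Each fiber is then a product of convex sets, so (8) holds.

## 3 Applications

Section 3.1 describes the conflicts of sparse and monotone problems. Section 3.2 treats budget and ellipsoidal uncertainty sets. Section 3.3 finds the smallest dimension of an uncertainty set that guarantees equivalence. Section 3.4 gives non-concave constraints to which Theorem 3 applies.

### 3.1 Sparse and monotone problems

Suppose that each $N_i$ is a product of $n$ sets chosen from $\{0\}$, $\mathbb R_+$, $\mathbb R_-$ and $\mathbb R$. These express that a variable is absent, enters in a nondecreasing way, enters in a nonincreasing way, or is unrestricted. Conflicts then correspond to trees, of a kind studied by Lovász [16].

**Proposition 1** *A nonzero vector $k$ is a conflict if and only if there is a tree on the nodes $(i,j)$, $1\le j\le k_i$, whose edges can be oriented and given distinct labels from $\{1,\dots,n\}$ as follows: an edge from $(i,j)$ to $(i',j')$ with label $r$ has $e_r\in N_i$ and $-e_r\in N_{i'}$.*

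*Proof* The case $|k|=1$ is trivial. Given a tree, let $a_{ij}$ be the sum of $e_r$ over the labels of the edges leaving $(i,j)$, minus the corresponding sum for the entering edges. Then $\sum\nu_{ij}a_{ij}=0$ says that $\nu$ agrees at the two ends of each edge. This is (4).

Conversely, let $B$ be the matrix whose rows are the vectors in (4). It has rank $|k|-1$ and zero column sums. So column $r$ is a nonnegative combination of differences $\chi_q-\chi_{q'}$ of coordinate vectors with $B_{qr}>0>B_{q'r}$.

Take a nonzero minor of order $|k|-1$. By multilinearity, each of its columns can be replaced by one of these differences while the minor stays nonzero. The chosen differences are linearly independent, so the pairs $(q,q')$ form a spanning tree. Label each edge by its column. □

Sparsity can reduce the required independence considerably. Suppose that a group of constraints involves only $d$ adjustable variables in total. By (4), a conflict contains at most $d+1$ vectors from this group. Hence Corollary 1 applies if the sets $\mathcal Z_i$ are convex, the objective and the different groups have independent parameters, and any $d+1$ constraints within a group have independent parameters. The objective and $\mathcal Y(x)$ may link all groups, and $n$ may be arbitrarily large.

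### 3.2 Budget and ellipsoidal uncertainty sets

Let $\mathcal Z$ be convex with $0\in\mathcal Z$, and define

$$
\rho=\max\Bigl\{r\in[0,1]:\ r\prod_{i\in I}\mathcal Z_i\subseteq\mathcal Z_I\ \text{ for every conflict support }I\Bigr\}.
$$

Theorem 2 with $\mathcal W=r\mathcal Z$ shows that, under Assumptions (i)–(iii),

$$
Opt(RC_{\rho\mathcal Z})\le Opt(ARC)\le Opt(RC),
$$

and that no larger factor in $[0,1]$ is valid for the whole class.

Take the free pattern, assume that all $l_i\ge1$ for $i\le m$, and put $\kappa=\min\{m,n\}+1$. The Euclidean unit ball has $\rho=\kappa^{-1/2}$. The block version of the budget set of Bertsimas and Sim [6],

$$
\mathcal Z=\Bigl\{\zeta:\ \|\zeta_i\|\le1\ \ \forall i,\ \ \sum_i\|\zeta_i\|\le\Gamma\Bigr\},\qquad\Gamma\ge1, \tag{12}
$$

has $\rho=\min\{1,\Gamma/\kappa\}$. Thus the budget set guarantees equivalence exactly when $\Gamma\ge\kappa$. In contrast, [17, Theorem 2] applies only when $\Gamma\ge m+1$.

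For homogeneous linear problems, we obtain a bound on the objective ratio. Consider minimizing $c^Tx+d^Ty$ subject to $Ax+By\ge\zeta$, with free variables and $\zeta\in\mathbb R^m$. Compute $\rho$ for the free pattern and assume $\rho>0$. If $(x,t)$ is feasible for the adjustable problem, Cramer's rule shows that the required solutions $y$ can all be chosen in one box. Applying (2) with this box as $\mathcal Y$, and then using homogeneity, gives

$$
\rho\,Opt(RC)=Opt(RC_{\rho\mathcal Z})\le Opt(ARC).
$$

The corresponding factor in [5] uses the product of all projections. For the nonnegative part of the unit ball with $m>n$, that factor is $m^{-1/2}$, whereas $\rho=(n+1)^{-1/2}$.

### 3.3 Factor models

If all $m+1$ functions are uncertain, a constraint-wise uncertainty set has dimension at least $m+1$. Far fewer common factors can already guarantee equivalence. The geometry behind this is that of neighborly centrally symmetric polytopes [15].

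Call a real matrix $B$ with $q$ columns *$s$-exact* if each vector $u$ with at most $s$ nonzero entries minimizes $\|u'\|_1$ subject to $Bu'=Bu$. We use two known facts:

- There are $s$-exact matrices with $O(s\ln(eq/s))$ rows [9, Chapter 9].
- Every $2s$-exact matrix has at least $s\ln(q/(4s))/\ln9$ rows [9, Theorem 10.11].

**Proposition 2** *Let $m\ge n$, and take the free pattern. Consider the compact sets $\mathcal Z$, with arbitrary block sizes, for which none of $\mathcal Z_0,\dots,\mathcal Z_m$ is a singleton and $Opt(RC)=Opt(ARC)$ for every problem satisfying (i)–(iii). Up to absolute constant factors, the smallest affine dimension of such a set is*

$$
(n+1)\ln\frac{e(m+1)}{n+1}.
$$

*Proof* Let $B$ have $m+1$ columns and row space $V$, and put $U=V\cap[-1,1]^{m+1}$. Linear programming duality gives

$$
\max_{v\in U}v^Tu=\min\{\|u'\|_1:Bu'=Bu\}.
$$

Hence $B$ is $(n+1)$-exact if and only if $U$ attains every sign vector on every set of $n+1$ coordinates. By convexity, this means that all these projections of $U$ are full cubes. Corollary 1 with $\mathcal Z=U$ and the first fact give the upper bound.

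Conversely, let $\mathcal Z$ have the stated property and dimension $d$. By Corollary 1, each $\mathcal Z_i$ is convex, so an affine function maps it onto $[-1,1]$. The resulting image $\mathcal Z'\subseteq[-1,1]^{m+1}$ projects onto the full cube on any $n+1$ coordinates. In particular, $d\ge n+1$.

Let the rows of $B$ be a basis of the space $V$ parallel to the affine hull of $\mathcal Z'$. Then $U\supseteq(\mathcal Z'-\mathcal Z')/2$, so $B$ is $(n+1)$-exact and has at most $d$ rows. The second fact with $s=\lfloor(n+1)/2\rfloor$, combined with $d\ge n+1$, gives the lower bound. □

### 3.4 Constraints that are not concave in the uncertain parameters

Let $d_i=\dim\operatorname{span}N_i$. Every conflict has $k_i\le d_i+1$. So (10) holds if Corollary 1(a) holds and each $\mathcal Z_i$ contains the faces of its convex hull of dimension at most $d_i$. For instance, $\mathcal Z_i$ may be a Euclidean sphere in $\mathbb R^{l_i}$ with $l_i>d_i$.

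As a further example, consider the convex quadratic constraint

$$
\bigl\|\bigl(B_0(x)+(b_1^Ty)B_1+(b_2^Ty)B_2\bigr)\xi\bigr\|_2^2\le q(x),
$$

where $\xi$ is an uncertain complex unit vector. The left-hand side is convex in $\xi$ and the recourse is not fixed, so Theorems 1 and 2 of [17] do not apply.

However, the constraint is affine in $\zeta_i=\xi\xi^*$, and it satisfies (iv) with $N_i=\operatorname{span}\{b_1,b_2\}$. The convex hull of $\mathcal Z_i$ consists of the positive semidefinite Hermitian matrices of trace one. Its nonempty faces have dimensions $r^2-1$, $r=1,2,\dots$. The faces of dimension at most two are therefore single points of $\mathcal Z_i$.

By Theorem 3, $Opt(RC)=Opt(ARC)$ for problems with any number of such constraints, independent vectors $\xi$, a certain objective that is convex in $y$, and compact convex sets $\mathcal Y(x)$. Each constraint may have its own pair $b_1,b_2$.

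## 4 Conclusion

For three classes of problems, we have found all compact uncertainty sets that guarantee equal static and adjustable values. For quasi-convex–quasi-concave problems with compact convex adjustable sets, the product structure and convexity are needed only on conflicts. For convex problems with affine uncertainty and such adjustable sets, only products of critical faces of limited dimension are needed. For mixed-integer quasi-convex problems with fixed recourse, the required order of independence is the mixed-integer Helly number.

The first characterization also identifies the information that a decision rule needs, and gives exact shrinking factors for convex uncertainty sets. In that class, adjustability can be worthless even when the uncertainty is strongly coupled, as with a budget of $n+1$, or with a suitable factor model whose dimension grows only logarithmically in $m$ for fixed $n$.

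## Appendix: Illustrative examples

*Example 1* **(The threshold $n+1$)** Let $m=n$, and use the budget set (12) with scalar blocks. Consider

$$
\min_{y\in[-1,1]^n}\ \zeta_0+\sum_{i=1}^ny_i\quad\text{s.t.}\quad\zeta_i-y_i\le0,\quad i=1,\dots,n.
$$

The static problem forces $y_i=1$, so $Opt(RC)=n+1$. The best decision rule is $y_i=\zeta_i$, so $Opt(ARC)=\min\{\Gamma,n+1\}$. The gap vanishes exactly at the threshold of Section 3.2. □

*Example 2* **(Faces in Theorem 3)** Let $m=1$, and let $\mathcal Z\subseteq[-1,1]^2$ be compact with $\mathcal Z_0=\mathcal Z_1=[-1,1]$. Take the free pattern and $P_0=P_1=\mathbb R$. By (11), all problems satisfying (i), (iv) and (v) have no gap if and only if $\mathcal Z$ contains

- the four corners of the square, when $n=1$;
- the boundary of the square, when $n=2$;
- the whole square, when $n\ge3$.

For the larger class of Corollary 1, the whole square is needed already when $n=1$. □

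*Example 3* **("Affine uncertainty" cannot be replaced by concavity in Theorem 3)** Let $m=0$, $n=1$ and $\mathcal Y=[-1,1]$, and let $\zeta_0=(\xi_1,\xi_2)$ range over the unit circle. The faces of the disc of dimension at most one are its boundary points, so (11) holds. Now take $g_0=\xi_1y-|\xi_2|$, which is concave but not affine in $\zeta_0$. Then

$$
Opt(ARC)=\max_{\zeta_0\in\mathcal Z}\,(-|\xi_1|-|\xi_2|)=-1<0=\min_{y\in\mathcal Y}|y|=Opt(RC).\qquad\square
$$
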